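# Accelerated General Proximal Gradient Method: A Proof without Dual Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the accelerated proximal gradient method that El Halabi, Hsieh, Vu, Nguyen and Cevher designed for composite convex minimization in an arbitrary norm, and give a short proof of its convergence theorem. Every lower model used by the method obeys the same two-sided bound, which comes directly from the definition of a subgradient. Given this bound, a classical change of variables settles the estimate sequence induction in three lines, with no dual norm and no cross terms. We recover all the original conclusions with the same constants, and slightly strengthen them.

## 1 Introduction

Many estimators in machine learning are solutions of a composite convex problem

$$F^\star=\min_{x\in\mathbb R^n}\big\{F(x):=f(x)+g(x)\big\},\tag{1}$$

with a smooth loss $f$ and a possibly non-smooth regularizer $g$. Proximal gradient methods solve (1) by repeated calls to

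$$\operatorname{prox}_g(y,v,L):=\operatorname*{arg\,min}_{x\in\mathbb R^n}\ \langle v,x\rangle+\frac L2\|x-y\|^2+g(x).\tag{2}$$

El Halabi, Hsieh, Vu, Nguyen and Cevher [2] study the general proximal gradient method (GPM), in which the norm in (2) is arbitrary. Their main theorem [2, Theorem 2] concerns an accelerated variant, accGPM. It gives an $O(1/k^2)$ rate, and a linear rate when the method exploits strong convexity of $g$. The method can run on affine lower models of $F$, in which case it needs no second proximal step on $g$.

The only proof of this theorem that we know is the original one, which passes through the dual norm. It first establishes that $\langle x,p\rangle=\|x\|^2=\|p\|_*^2$ for $p\in\partial(\frac12\|\cdot\|^2)(x)$, using a non-smooth Euler identity and the Fenchel–Young equality [2, Lemma 4]. It then expands the estimate function, bounds a cross term by Young's inequality, and uses these identities to cancel the remainder. We show that these steps can all be omitted. Our contributions are the following:

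- We place all the lower models of accGPM in one chain of inequalities, valid in every norm (cf. Sect. 3).
- We deduce the whole of [2, Theorem 2] from this chain, using only textbook convexity (cf. Sect. 4). The induction follows an idea of Nesterov [7], and its closest Euclidean counterpart is due to Kong, Melo and Monteiro [5].
- We sharpen the linear rate, and we show that a restriction on the mixing weights, left implicit in [2], cannot be dropped (cf. Sect. 5).

Complete proofs are in the Appendix. The proof of the main theorem consists of Sects. 6.2 and 6.3.

### 1.1 Preliminaries and notation

Let $\Gamma_0$ be the class of proper, lower semi-continuous convex functions on $\mathbb R^n$. As in [2], we assume that $f,g\in\Gamma_0$, that (1) has a non-empty solution set $\mathcal X^\star$, and that $\nabla f$ is $L$-Lipschitz with respect to $\|\cdot\|$. Given $y\in\mathbb R^n$ and $\gamma\in(0,1/L]$, put

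$$\phi:=f(y)+\langle\nabla f(y),\cdot-y\rangle+g,\qquad q:=\frac1{2\gamma}\|\cdot-y\|^2.\tag{3}$$

Then $\operatorname{prox}_g(y,\nabla f(y),1/\gamma)$ is the set of minimizers of $\phi+q$. Convexity and smoothness of $f$ give

$$\phi\le F\le\phi+q.\tag{4}$$

Inequalities between functions are pointwise, and terms with weight zero are omitted from sums. We assume $F(x^0)<\infty$, since the bounds below are otherwise vacuous.

A function $h\in\Gamma_0$ is $\mu$-strongly convex if, for all $u,v$ and $t\in(0,1)$,

$$h((1-t)u+tv)\le(1-t)h(u)+th(v)-\frac\mu2t(1-t)\|u-v\|^2.$$

On $\Gamma_0$, this standard definition is equivalent to the subgradient form used in [2]. The moduli $\mu$ add under non-negative linear combinations. If $\mu>0$, then $h$ has a unique minimizer $w$. Taking $u=w$ and $t\downarrow0$ gives

$$h\ge h(w)+\frac\mu2\|\cdot-w\|^2.\tag{5}$$

Finally, we write $a(s):=\frac12(\sqrt{s^2+4s}-s)$ for $s\ge0$. This is the inverse of the increasing map $\alpha\mapsto\alpha^2/(1-\alpha)$ on $[0,1)$, so $a$ is increasing.

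## 2 The unaccelerated method: Warm-up

GPM iterates $x^{k+1}\in\operatorname{prox}_g(x^k,\nabla f(x^k),L)$. Let $\mathcal R$ be the supremum of $L\|x-x^\star\|^2$ over all $x^\star\in\mathcal X^\star$ and all $x$ with $F(x)\le F(x^0)$.

**Theorem 1.** *For $k\ge1$, GPM achieves $F(x^k)-F^\star\le2\mathcal R/(k+1)$. When $f$ is $\mu$-strongly convex, it also achieves $F(x^k)-F^\star\le(1-\mu/L)^k(F(x^0)-F^\star)$.*

This implies [2, Theorem 1]. Such rates are well known [9, 10], and the proof uses the familiar Frank–Wolfe weights [4]. Its only idea is to evaluate $\phi+q$ at a point $(1-\alpha)x^k+\alpha x^\star$. The next section makes the same idea available for all the models of accGPM.

## 3 Lower models from the generalized proximity operator

Let $x^+$ be any minimizer of $\phi+q$. Since $q$ is convex and finite everywhere, the subdifferential sum rule provides a vector

$$p\in\big(-\partial q(x^+)\big)\cap\partial\phi(x^+).\tag{6}$$

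As $\partial\phi=\nabla f(y)+\partial g$, this is the momentum vector of [2]. The associated affine model is

$$\psi:=F(x^+)-q(x^+)+\langle p,\cdot-x^+\rangle.\tag{7}$$

**Lemma 1.** *For every choice of $x^+$ and $p$,*

$$F(x^+)-q\ \le\ \psi\ \le\ \phi\ \le\ F.$$

The last two inequalities also appear in [2]. The first one replaces the dual norm computations. It says that $\psi+q$, just like $\phi+q$, never falls below $F(x^+)$. Thus $\psi$ is an affine function separating the concave function $F(x^+)-q$ from the convex function $\phi$. The rates depend on $p$ only through this property.

## 4 Convergence of the accelerated method

The tools we combine with Lemma 1 are classical. Nesterov [7] analyzed acceleration in an arbitrary norm, for $g$ an indicator function, by evaluating $\phi+q$ at a convex combination of the current iterate and a free point. Tseng [11] treats composite problems in a similar way. In the Euclidean case, Kong, Melo and Monteiro [5, Lemmas 2.1 and 2.3] apply this device after replacing $\phi$ by a simpler minorant with the same proximal point; see also Monteiro and Svaiter [6]. Lemma 1 is the general-norm form of that replacement.

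For affine models in general norms, the analysis in [2] relies on dual norm identities instead. So does the later accelerated proximal point method of Contreras, Guzmán and Martínez-Rubio [1, Proposition 4 and Eq. (4)]. Our observation is that the replacement needs neither a Euclidean norm nor differentiability of $q$, and that it covers all mixtures of $\psi$ and $\phi$ at once.

We now recall the method of [2]. We write $\phi_k,q_k,\psi_k$ for the functions (3) and (7) with $(y,\gamma,x^+,p)=(y^{k+1},\gamma_k,x^{k+1},p^k)$.

**Algorithm 1** (accGPM [2]). Given $\mu\ge0$, $\beta_0>0$ and $w^0=x^0$, repeat for $k=0,1,\dots$

1. Choose $\gamma_k\in(0,1/L]$ and $\tau_k\in[0,1]$.
2. Set $\alpha_k=a(\beta_k\gamma_k)$ and $\beta_{k+1}=(1-\alpha_k)\beta_k+\alpha_k\tau_k\mu$.
3. Set $y^{k+1}=(1-\alpha_k)x^k+\alpha_kw^k$.
4. Pick $x^{k+1}\in\operatorname{prox}_g(y^{k+1},\nabla f(y^{k+1}),1/\gamma_k)$, and pick $p^k$ as in (6).
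5. Stop if $x^{k+1}=y^{k+1}$. Otherwise set $w^{k+1}=\arg\min e_{k+1}$.

**Definition 1** (Estimate sequence [2]). *Let $d\in\Gamma_0$ be $\sigma$-strongly convex, with $\sigma>0$ and $\min d=d(x^0)=0$. Set*

$$e_0:=F(x^0)+\frac{\beta_0}\sigma d,\qquad e_{k+1}:=(1-\alpha_k)e_k+\alpha_km_k,\qquad m_k:=(1-\tau_k)\psi_k+\tau_k\phi_k.$$

**Theorem 2.** *Let $g$ be $\mu$-strongly convex with $\mu\ge0$, and let $x^\star\in\mathcal X^\star$. Put $\tau:=\inf_k\tau_k$ and*

$$C:=F(x^0)-F^\star+\frac{\beta_0}\sigma d(x^\star).$$

*If accGPM stops at iteration $k$, then $x^{k+1}\in\mathcal X^\star$. Every iterate it generates obeys the following bounds.*

1. *For any admissible step sizes,*
$$F(x^{k+1})-F^\star\le\frac{4C}{\big(2+\sqrt{\beta_0}\sum_{i=0}^k\sqrt{\gamma_i}\big)^2}.$$
*For $\gamma_i\equiv1/L$, the right-hand side is $4LC/\big(2\sqrt L+\sqrt{\beta_0}(k+1)\big)^2$.*

2. *For $\gamma_i\equiv1/L$ and $\bar\rho:=a(\min\{\beta_0,\tau\mu\}/L)$,*
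$$F(x^{k+1})-F^\star\le(1-\bar\rho)^{k+1}C.$$
*If $\beta_0\ge\tau\mu$, then $\bar\rho\ge\rho:=\frac{\tau\mu}{2L}\Big(\sqrt{1+\frac{4L}{\beta_0+\mu}}-1\Big)$, so the bound also holds with $\rho$.*

Theorem 2 of [2] consists of the stopping claim, part 1 for $\mu=0$, and part 2 with the rate $\rho$ for $\mu>0$ and $\beta_0\ge\tau\mu$.

## 5 Illustration

### 5.1 The linear rate

Take $\tau=1$ and $\beta_0=L\ge\mu>0$, and let $c:=a(1)=(\sqrt5-1)/2$. For $s\le1$ we have $a(s)^2=s(1-a(s))\ge s(1-c)=sc^2$. Hence

$$\rho\le c\,\frac\mu L,\qquad\text{whereas}\qquad\bar\rho\ge c\sqrt{\frac\mu L}.$$

So accGPM keeps the accelerated dependence on $L/\mu$ even when $\beta_0$ is not tuned to $\mu$. This gain comes only from the monotonicity of $a$, and could also be added to the original proof.

### 5.2 The range of the mixing weights

Definition 1 of [2] states no upper bound on $\tau_k$. The discussion there treats $\tau_k$ as a weight between $\psi_k$ (at $0$) and $\phi_k$ (at $1$), and inequality (34) of that proof uses $\tau_k\le1$. We have made this restriction explicit because the result is false without it.

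**Proposition 1.** *If arbitrary $\tau_k>1$ are allowed, both rate bounds of [2, Theorem 2] can fail, already for $n=1$.*

## 6 Appendix

### 6.1 Proof of Theorem 1

Let $\Delta_k:=F(x^k)-F^\star$, and let $f$ be $\mu$-strongly convex, allowing $\mu=0$. Take $y=x^k$ and $\gamma=1/L$ in (3). By (4), we have $\mu\le L$ and $F(x^{k+1})\le\phi(z)+q(z)$ for every $z$.

The choice $z=x^k$ shows that $F(x^k)$ is non-increasing, so $L\|x^k-x^\star\|^2\le\mathcal R$. Now take $z=(1-\alpha)x^k+\alpha x^\star$ with $\alpha\in[0,1]$. Since $\phi$ is convex, $\phi(x^k)=F(x^k)$ and $\phi(x^\star)\le F^\star-\frac\mu2\|x^k-x^\star\|^2$, we get

$$\Delta_{k+1}\le(1-\alpha)\Delta_k+\frac\alpha2(L\alpha-\mu)\|x^k-x^\star\|^2.$$

With $\alpha=\mu/L$, this is the linear rate. With $\alpha=2/(k+2)$, it gives $(k+1)(k+2)\Delta_{k+1}\le k(k+1)\Delta_k+2\mathcal R$. Summing yields $k(k+1)\Delta_k\le2k\mathcal R$. □

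### 6.2 Proof of Lemma 1

The first inequality is the subgradient inequality $q\ge q(x^+)-\langle p,\cdot-x^+\rangle$, rearranged. For the other two, (4) and $p\in\partial\phi(x^+)$ give

$$\psi\le\phi(x^+)+\langle p,\cdot-x^+\rangle\le\phi\le F.\qquad\square$$

### 6.3 Proof of Theorem 2

*Stopping.* If $x^{k+1}=y^{k+1}$, then $q_k$ has value zero and gradient zero at $x^{k+1}$. So $p^k=0$, and $\psi_k$ is the constant $F(x^{k+1})$. Since $\psi_k\le F$ by Lemma 1, the point $x^{k+1}$ is optimal, and it satisfies both bounds trivially. It remains to treat the iterations that do not stop.

*The induction.* The model $m_k$ lies between $\psi_k$ and $\phi_k$, so Lemma 1 gives

$$F(x^{k+1})-q_k\le m_k\le F.\tag{8}$$

Moreover, $m_k$ is $\tau_k\mu$-strongly convex. Hence $e_k$, which is finite at $x^0$, belongs to $\Gamma_0$ and is $\beta_k$-strongly convex.

We claim that $e_k\ge F(x^k)$ everywhere. This holds for $k=0$ because $d\ge0$. Suppose it holds for $k$, so that $e_k\ge F(x^k)+\frac{\beta_k}2\|\cdot-w^k\|^2$ by (5). Given $u\in\mathbb R^n$, let $z:=(1-\alpha_k)x^k+\alpha_ku$. Since $z-y^{k+1}=\alpha_k(u-w^k)$ and $\alpha_k^2=(1-\alpha_k)\beta_k\gamma_k$, we have $q_k(z)=(1-\alpha_k)\frac{\beta_k}2\|u-w^k\|^2$. Therefore

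$$\begin{aligned}
e_{k+1}(u)&\ge(1-\alpha_k)F(x^k)+\alpha_km_k(u)+q_k(z)\\
&\ge m_k(z)+q_k(z)&&\text{since $F\ge m_k$ and $m_k$ is convex,}\\
&\ge F(x^{k+1})&&\text{by (8).}
\end{aligned}$$

This proves the claim. Let $\lambda_k:=\prod_{i<k}(1-\alpha_i)$. As $m_k(x^\star)\le F^\star$, we have $e_{k+1}(x^\star)-F^\star\le(1-\alpha_k)(e_k(x^\star)-F^\star)$. Together with $e_0(x^\star)-F^\star=C$, this gives

$$F(x^k)-F^\star\le e_k(x^\star)-F^\star\le\lambda_kC.\tag{9}$$

*Part 1.* We use the classical telescoping of $\lambda_k^{-1/2}$ (cf. [3, 8]). From $\beta_{k+1}\ge(1-\alpha_k)\beta_k$ we get $\beta_k\ge\lambda_k\beta_0$, and so $\alpha_k^2\ge\lambda_{k+1}\beta_0\gamma_k$. Thus

$$\frac1{\sqrt{\lambda_{k+1}}}-\frac1{\sqrt{\lambda_k}}=\frac{1-\sqrt{1-\alpha_k}}{\sqrt{\lambda_{k+1}}}\ge\frac{\alpha_k}{2\sqrt{\lambda_{k+1}}}\ge\frac{\sqrt{\beta_0\gamma_k}}2.$$

Summing gives $\lambda_{k+1}^{-1/2}\ge1+\frac12\sqrt{\beta_0}\sum_{i=0}^k\sqrt{\gamma_i}$, and (9) yields the bound.

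*Part 2.* Each $\beta_{k+1}$ is a convex combination of $\beta_k$ and $\tau_k\mu$, so $\beta_k\ge\min\{\beta_0,\tau\mu\}$ for all $k$. Since $a$ is increasing, $\alpha_k\ge\bar\rho$, and (9) yields the bound. If $\beta_0\ge\tau\mu>0$, then

$$\bar\rho=\frac{\tau\mu}{2L}\Big(\sqrt{1+\frac{4L}{\tau\mu}}-1\Big)\ge\rho,$$

because $\tau\mu\le\beta_0+\mu$. If $\tau\mu=0$, then $\bar\rho=\rho=0$. □

### 6.4 Proof of Proposition 1

Fix an integer $N\ge1$. On $\mathbb R$, take

$$f=0,\qquad g(x)=\frac{x^2}{2N},\qquad d(x)=\frac{(x-1)^2}2,$$

with $x^0=L=\sigma=\gamma_k=1$, $\beta_0=2$ and $\tau_k=N+1$. Run the method with either $\mu=0$ or $\mu=1/N$. In both cases $F^\star=0$, $C\le2$ and $\beta_0\ge\tau\mu$.

Let $\theta:=N/(N+1)$. Then $x^{k+1}=\theta y^{k+1}$ and $p^k=x^{k+1}/N$, so $m_k'(x)=x/\theta-x^{k+1}$. All the $m_k$ and $e_k$ are strictly convex quadratics. Hence $w^{k+1}$ lies between their respective minimizers $\theta x^{k+1}$ and $w^k$. By induction, $\min\{x^k,w^k\}\ge\theta^{2k}$. In particular $y^{k+1}>0$, so the method never stops, and

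$$F(x^N)-F^\star\ge\frac{\theta^{4N}}{2N}\ge\frac{\exp(-4)}{2N}.$$

For $\mu=0$, the first bound would make this gap at most $4/N^2$. For $\mu=1/N$, we have $\rho\ge\frac12(\sqrt{7/3}-1)>\frac14$, so the second bound would make it at most $2(3/4)^N$. Both fail for large $N$. □
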